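\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{p-1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\convd}{\xrightarrow{d}}
\newcommand{\convp}{\xrightarrow{p}}

\begin{document}

\begin{center}
{\large\bfseries PPML under Heavy Tails without Profiling:\\
A Short Proof of the Stable Limit Theorem\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Egger, Ji, and Wang (2026) show that if the shocks to bilateral flows have a Pareto tail with index between one and two, then the two-way fixed-effect Poisson pseudo-maximum likelihood (PPML) estimator has a stable limit, its score covariance diverges, and its $t$-statistic has a continuous but non-normal limit. We give a short, self-contained proof of their full theorem. Instead of profiling out the fixed effects, we solve all first-order conditions together, by one application of Brouwer's theorem in an averaged $q$-norm. A single characteristic function then yields every distributional claim. The proof needs neither a high-level condition on the profiling error nor an operator-norm restriction on the covariates.
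\end{abstract}

\section{Introduction}\label{sec:intro}

Gravity equations are usually estimated by the Poisson pseudo-maximum likelihood (PPML) method of \citet{SST2006}, with one fixed effect for each exporter and one for each importer. \citet{EJW2026}, henceforth EJW, report that trade, migration, and investment data have Pareto tails with index $\alpha$ below two. Their main theorem describes the consequences for $\alpha\in(1,2)$. With $N$ countries and $n=N(N-1)$ flows, the estimator is consistent and converges at rate $n^{1-1/\alpha}$ to a stable law. The middle matrix of the sandwich variance diverges, and the $t$-statistic converges to a continuous law other than the standard normal.

The difficulty in proving this lies in the $2N$ fixed effects. The largest shock is of order $N^{2/\alpha}$, far more than the expected total of its row, so the fitted effects are not uniformly close to the true ones. EJW profile the effects out and then control the profiling map, its random Hessian, and its derivative, uniformly over the parameter space. Their proof rests on twelve lemmas and two corollaries, together with a high-level assumption on the profiling error. Verifying that assumption takes two more lemmas, a proposition, and an operator-norm condition on the covariates.\footnote{Comparisons and numbering refer to the first version of EJW. A revision, retitled \emph{The Log of Gravity under Heavy Tails}, no longer lists the high-level condition in its Assumption~1. It retains the profiled formulation and places its proofs in an appendix and a supplement. We have not examined those proofs, and we claim no priority for dropping the condition. Our Assumption~\ref{ass:dgp} follows from Assumption~1 of either version.}

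We simplify the proof in three ways. First, we do not profile. An exporter term $u_i$ and an importer term $w_j$ depend on different indices, so the average of $|u_iw_j|^q$ over pairs is at most twice the product of the averages of $|u_i|^q$ and $|w_j|^q$. If the fixed effects are written multiplicatively, the PPML equations are therefore a \emph{quadratic} perturbation, in the averaged $q$-norm, of a linear regression with deterministic weights. This holds even when some effects are huge. Brouwer's theorem then gives existence, consistency, and a rate in one step.

Second, the only remainder that is not negligible on grounds of size alone is a quadratic form in the independent shocks. A martingale moment inequality disposes of it for every bounded design.

Third, we compute the joint characteristic function of the score sum and the sum of squared scores by dominated convergence. This one formula gives both stable limits, the continuity of the limiting $t$-distribution, and its non-normality. No point process or series representation appears, and the characterization theorem of \citet{GGM1997} is not needed.

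\paragraph{Literature.}
The argument draws on three bodies of work.

The closest is EJW itself. The model and the theorem are theirs, as are several devices that we reuse: multiplicative fixed-effect errors and the resulting bilinear remainder, $q$-th moment bounds with $q<\alpha$, the Dobrushin oscillation bound for two-way fits, and the cancellation of the exporter factor from a row equation. EJW apply these to a profiled estimator whose existence and conditioning they establish separately. We use them to construct the estimator. None of their lemmas is assumed here.

Solving likelihood equations by Brouwer's theorem goes back to \citet{AS1958}, and \citet[Section~6]{vdG2014} gives a version on $\ell_q$ balls. For directed networks, \citet{YLZ2016} and \citet{YJFL2019} combine Newton iterations with an approximate inverse of the information matrix; our Lemma~\ref{lem:fit}(b) is an approximation of that kind. \citet{DLP2026} use a fixed-point argument for the Sinkhorn scaling of matrices with sub-exponential entries. These network and scaling results bound the errors in the maximum norm, in which they do not vanish here.

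The joint transform of a sum and a sum of squares is the classical tool of \citet{LMRS1973}. \citet{MMW2023,MMW2026} develop it for time series and compute even moments of the limiting ratio. Our Lemmas~\ref{lem:joint} and~\ref{lem:ratio} belong to this line of work.

\paragraph{Organization.}
Section~\ref{sec:dgp} gives the model. Section~\ref{sec:limit} states the theorem and the linearization behind it, and Section~\ref{sec:conclusion} closes the paper. Appendix~\ref{app:proofs} contains the complete proofs.

\section{The Data-Generating Process}\label{sec:dgp}

Index the $n=N(N-1)$ ordered pairs of distinct countries by $\ell=(i,j)$. Flows satisfy
\begin{equation}\label{eq:model}
y_{ij}=\mu_{ij}\varepsilon_{ij},\qquad
\mu_{ij}=\exp\bigl(x_{ij}'\beta_0+\phi^{\mathrm{ex}}_{0,i}+\phi^{\mathrm{im}}_{0,j}\bigr),
\end{equation}
where $\beta_0$ is an interior point of the parameter set $\mathcal B\subset\R^p$. The covariates and fixed effects are deterministic and may vary with $N$. Call an array \emph{additive} if it has the form $u_i+w_j$. Let $\tilde x$ be the residual from the $\mu$-weighted least-squares fit of each coordinate of $x$ by an additive array, and put
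\[
\eta_\ell=\varepsilon_\ell-1,\qquad
\kappa_\ell=\mu_\ell\tilde x_\ell,\qquad
s_\ell=\eta_\ell\kappa_\ell,\qquad
H_n=\frac1n\sum_\ell\mu_\ell\tilde x_\ell\tilde x_\ell'.
\]
We write $|\cdot|$ for the Euclidean norm.

\begin{assumption}[Dyadic DGP]\label{ass:dgp}
The flows follow \eqref{eq:model}, and the following hold.
\begin{enumerate}
\item[(a)] (\emph{Shock}) The $\varepsilon_\ell$ are i.i.d.\ and nonnegative with mean one, and $t^\alpha\Pr(\eta_\ell>t)\to c_0\in(0,\infty)$ as $t\to\infty$, for some $\alpha\in(1,2)$.
\item[(b)] (\emph{Design}) There are constants $0<c\le C<\infty$ such that $c\le\mu_\ell\le C$ and $|\tilde x_\ell|\le C$ for all $\ell$ and $N$. Moreover $H_n\to H\succ0$.
\item[(c)] (\emph{Spectral measure}) There are $\bar A\in(0,\infty)$ and a probability measure $\Gamma$ on the unit sphere $\Sph$, with $\int\theta\theta'\,\Gamma(d\theta)\succ0$, such that for every continuous $f$,
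\[
\frac1n\sum_{\ell:\,\kappa_\ell\ne0}|\kappa_\ell|^\alpha f\bigl(\kappa_\ell/|\kappa_\ell|\bigr)\to\bar A\int f\,d\Gamma .
\]
\end{enumerate}
\end{assumption}

Parts (a) and (c) restate the corresponding parts of EJW's Assumption~1. Their general-equilibrium model has the form \eqref{eq:model}, and their bounds on the covariates and fixed effects imply our part (b). We omit their conditions on pseudo-true fixed effects, their Gram condition, and their high-level part (d). As they do, we choose $a_n$ with $n\Pr(\eta_\ell>a_n)\to1$, so that $a_n\sim(c_0n)^{1/\alpha}$.

\section{PPML under Heavy Tails}\label{sec:limit}

\subsection{Setup}

The PPML estimator $(\hat\beta,\hat\phi)$ maximizes
\begin{equation}\label{eq:obj}
\sum_\ell\bigl(y_\ell z_\ell-e^{z_\ell}\bigr),\qquad
z_{ij}=x_{ij}'\beta+\phi^{\mathrm{ex}}_i+\phi^{\mathrm{im}}_j,
\end{equation}
over $\beta\in\mathcal B$ and $\phi\in\R^{2N}$. Let $\hat\mu$ be the fitted means. Define $\hat x$ like $\tilde x$, but with weights $\hat\mu$; this is EJW's $\hat{\tilde x}(\hat\beta)$. The fitted scores are $\hat s_\ell=(y_\ell-\hat\mu_\ell)\hat x_\ell$, and the sandwich standard error is given by
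\[
\hat H_n=\frac1n\sum_\ell\hat\mu_\ell\hat x_\ell\hat x_\ell',\qquad
\hat\Omega_n=\frac1n\sum_\ell\hat s_\ell\hat s_\ell',\qquad
\widehat{\mathrm{se}}_k^{\,2}=\frac1n\bigl[\hat H_n^{-1}\hat\Omega_n\hat H_n^{-1}\bigr]_{kk}.
\]
Statistics may be given arbitrary values where they are undefined. The proof shows that this event has vanishing probability.

\subsection{The Stable Limiting Distribution}

Let $C_\alpha=\Gamma_E(1-\alpha)\cos(\pi\alpha/2)$, where $\Gamma_E$ is Euler's gamma function, and let $\Lambda=C_\alpha\bar A\,\Gamma$. The $\alpha$-stable vector $S=S_\alpha(\Lambda)$ with spectral measure $\Lambda$ is defined by
\begin{equation}\label{eq:stable}
\E e^{\ii\xi'S}=\exp\Bigl\{-\int_{\Sph}|\xi'\theta|^\alpha\Bigl(1-\ii\sgn(\xi'\theta)\tan\frac{\pi\alpha}2\Bigr)\Lambda(d\theta)\Bigr\}.
\end{equation}

\begin{theorem}[Theorem 1 of EJW]\label{thm:main}
Under Assumption~\ref{ass:dgp} there is a positive-semidefinite $\alpha/2$-stable random matrix $\Xi$, defined jointly with $S=S_\alpha(\Lambda)$, such that as $N\to\infty$:
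\begin{enumerate}
\item[(i)] $\hat\beta\convp\beta_0$.
\item[(ii)] $(n/a_n)(\hat\beta-\beta_0)\convd H^{-1}S$.
\item[(iii)] $(n/a_n^2)\,\hat\Omega_n\convd\Xi$, jointly with \emph{(ii)}, and $\hat\Omega_{n,kk}\convp\infty$ for every $k$.
\item[(iv)] For every $k$,
\[
\hat t_k=\frac{\hat\beta_k-\beta_{0,k}}{\widehat{\mathrm{se}}_k}\convd
J^\star_{\alpha,k}=\frac{[H^{-1}S]_k}{\bigl([H^{-1}\Xi H^{-1}]_{kk}\bigr)^{1/2}}.
\]
The limit has a continuous distribution function and is not $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

\subsection{Linearization without Profiling}

All that the theorem requires of the estimator is contained in the next result, which uses one moment of the shock and no tail condition.

\begin{proposition}[Linearization]\label{prop:lin}
Suppose that Assumption~\ref{ass:dgp}(b) holds and that the $\varepsilon_\ell$ are i.i.d.\ and nonnegative, with mean one and $\E\varepsilon_\ell^q<\infty$ for some $q\in(1,2]$. Put $\delta=n^{-(1-1/q)/2}$. With probability approaching one, \eqref{eq:obj} has a maximizer, and $\hat\beta$ and $\hat\mu$ are unique. Moreover,
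\begin{gather}
\hat\beta-\beta_0=H_n^{-1}\,\frac1n\sum_\ell s_\ell+O_p(\delta^3),\label{eq:lin}\\
\hat H_n-H_n=O_p(\delta),\qquad
\Bigl(\sum_\ell|\hat s_\ell-s_\ell|^2\Bigr)^{1/2}=O_p(n\delta^3).\label{eq:sand}
\end{gather}
\end{proposition}

The powers of $\delta$ have a simple reading. A fixed effect averages about $N$ shocks, so its typical error is $O_p(\delta)$. The coefficient averages about $N^2$ shocks, so its error is $O_p(\delta^2)$. The remainder in \eqref{eq:lin} gains one further factor of $\delta$, and this spare factor lets us work with a moment $q$ slightly below $\alpha$.

\begin{remark}[Spiked covariates]
EJW's sufficient condition for their part (d) asks each coordinate of the matrix $(\kappa_{ij})$ to have operator norm $O(N^\gamma)$ with $\gamma<1$. As they note, this fails for a covariate that is the product of a centered exporter characteristic and a centered importer characteristic. Proposition~\ref{prop:lin} covers such covariates with no extra work.
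\end{remark}

\section{Conclusion}\label{sec:conclusion}

Heavy tails make a few fitted country effects very inaccurate, but the coefficient estimate is sensitive only to their average error. In a norm that measures this average, two-way PPML is a small perturbation of weighted least squares. The theorem of EJW thereby reduces to a calculation for sums of independent variables. Their second theorem, on country-level resampling, is a separate result that we have not reproved.

\appendix
\renewcommand{\thelemma}{\thesection.\arabic{lemma}}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}\label{app:proofs}

\subsection{Notation and Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Notation.}
The positive constants $c$ and $C$ do not depend on $N$ and may change from line to line. We take $N\ge3$ large enough that $H_n^{-1}$ is bounded, and shorten ``with probability approaching one'' to w.p.a.\ one. Operations on arrays are entrywise. For an array $f$, let
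\[
\E_nf=\frac1n\sum_\ell f_\ell,\qquad
\|f\|_r=(\E_n|f|^r)^{1/r},\qquad
\|f\|_\infty=\max_\ell|f_\ell|.
\]
An exporter vector $u\in\R^N$ is identified with the array $(i,j)\mapsto u_i$, and an importer vector $w$ with $(i,j)\mapsto w_j$. Thus $\|u\|_r^r=N^{-1}\sum_i|u_i|^r$. Since $N^2\le2n$,
\begin{equation}\label{eq:prod}
\|uw\|_r\le2\|u\|_r\|w\|_r\qquad(r\ge1).
\end{equation}
The weighted row and column means of $f$ are
\[
(Rf)_i=\frac{\sum_{j\ne i}\mu_{ij}f_{ij}}{\sum_{j\ne i}\mu_{ij}},\qquad
(Kf)_j=\frac{\sum_{i\ne j}\mu_{ij}f_{ij}}{\sum_{i\ne j}\mu_{ij}}.
\]
All weights in these means lie in $[c/N,C/N]$. Let $Pf$ be the $\mu$-weighted additive fit of $f$. Its normal equations are $RPf=Rf$ and $KPf=Kf$; in particular $R\tilde x=K\tilde x=0$.

Besides textbook facts about characteristic functions, we use two results. Brouwer's theorem states that a continuous map of a nonempty compact convex subset of $\R^d$ into itself has a fixed point. The inequality of \citet{vBE1965} states that real martingale differences $Z_m$ satisfy
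\begin{equation}\label{eq:vbe}
\E\Bigl|\sum_mZ_m\Bigr|^q\le2\sum_m\E|Z_m|^q\qquad(1\le q\le2).
\end{equation}
The three lemmas cited below are proved in Appendix~\ref{app:lemmas}, independently of the theorem and the proposition.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $q\in(1,\alpha)$ so close to $\alpha$ that $3(1-1/q)>2(1-1/\alpha)$. Then Proposition~\ref{prop:lin} applies, and $n\delta^3=o(a_n)$. By Lemma~\ref{lem:joint},
\begin{equation}\label{eq:joint}
(S_n,\Xi_n):=\Bigl(a_n^{-1}\sum_\ell s_\ell,\ a_n^{-2}\sum_\ell s_\ell s_\ell'\Bigr)\convd(S,\Xi).
\end{equation}
In particular $\sum_\ell|s_\ell|^2=O_p(a_n^2)$, while $\sum_\ell|\hat s_\ell-s_\ell|^2=o_p(a_n^2)$ by \eqref{eq:sand}. The Cauchy--Schwarz inequality gives $(n/a_n^2)\hat\Omega_n=\Xi_n+o_p(1)$. Together with \eqref{eq:lin} and \eqref{eq:sand}, this shows that
\[
\Bigl(\frac n{a_n}(\hat\beta-\beta_0),\ \frac n{a_n^2}\hat\Omega_n,\ \hat H_n\Bigr)\convd\bigl(H^{-1}S,\ \Xi,\ H\bigr).
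\]
Parts (i)--(iii) follow, because $a_n/n\to0$, $a_n^2/n\to\infty$, and $\Xi_{kk}>0$ almost surely by Lemma~\ref{lem:ratio}. Finally,
\[
\hat t_k=\frac{(n/a_n)(\hat\beta_k-\beta_{0,k})}{\bigl([\hat H_n^{-1}(n/a_n^2)\hat\Omega_n\hat H_n^{-1}]_{kk}\bigr)^{1/2}},
\]
so (iv) follows from the continuous mapping theorem and Lemma~\ref{lem:ratio}, with $h$ the $k$-th column of $H^{-1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lin}}

\begin{proof}
We (1) bound a linear regression of the shocks, (2) perturb it to solve the PPML equations, (3) extract the expansion of $\hat\beta$, and (4) compare the sandwich ingredients.

\medskip\noindent\emph{Step 1: The linear problem.}
For a triple $v=(b,u,w)$ consisting of $b\in\R^p$, an exporter vector, and an importer vector, put $\|v\|_r=|b|+\|u\|_r+\|w\|_r$. Lemma~\ref{lem:fit}(b) splits the additive fit into exporter and importer parts, $Pf=(Rf+Uf)+(Kf+Wf)$, where $U$ and $W$ are linear and $\|Uf\|_\infty+\|Wf\|_\infty\le C\|f\|_1$. Define the deterministic linear map
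\[
Tf=\bigl(H_n^{-1}\E_n[\kappa f],\ Rf+Uf,\ Kf+Wf\bigr).
\]
It returns the coefficients of the $\mu$-weighted regression of $f$ on $\tilde x$ and the additive arrays, these two blocks being $\mu$-orthogonal. That is, if $Tf=(b,u,w)$, then the residual $f-\tilde x'b-u-w$ is $\mu$-orthogonal to $\tilde x$ and to all additive arrays, and hence to $x$. Jensen's inequality, applied to $R$ and $K$, gives
\begin{equation}\label{eq:T}
\|Tf\|_r\le C\|f\|_r\qquad(r=1,q).
\end{equation}

Let $v^0=(b^0,u^0,w^0)=T\eta$, so that $b^0=H_n^{-1}\E_ns$. Each coordinate of $R\eta$ and $K\eta$ is a sum of $N-1$ centered shocks with weights $O(1/N)$. By \eqref{eq:vbe}, its $q$-th absolute moment is $O(N^{1-q})=O(\delta^q)$. Each coordinate of $b^0$, $U\eta$, and $W\eta$ is a sum of $n$ centered shocks with weights $O(1/n)$, so its $q$-th absolute moment is $O(n^{1-q})=O(\delta^{2q})$. These bounds are uniform over coordinates, whence
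\begin{equation}\label{eq:v0}
\|v^0\|_q=O_p(\delta),\qquad|b^0|=O_p(\delta^2).
\end{equation}

\medskip\noindent\emph{Step 2: Solving the first-order conditions.}
We look for fitted means of the form
\begin{equation}\label{eq:muv}
\mu^v:=\mu\,e^{\tilde x'b}(1+u)(1+w)=\mu\,\bigl\{1+\tilde x'b+u+w+uw+\rho(v)\bigr\},
\end{equation}
where $\rho(v)=(e^{\tilde x'b}-1-\tilde x'b)+(e^{\tilde x'b}-1)(u+w+uw)$. By \eqref{eq:prod} and the bound on $\tilde x$,
\begin{equation}\label{eq:rho}
\|uw\|_q\le2\|v\|_q^2,\qquad\|\rho(v)\|_q\le C|b|\,\|v\|_q\qquad\text{if }\|v\|_q\le1.
\end{equation}
The map $\Phi(v)=T\{\eta-uw-\rho(v)\}$ is continuous. By \eqref{eq:T} and \eqref{eq:rho}, there is a constant $C_0\ge1$ such that $\|\Phi(v)-v^0\|_q\le C_0\|v\|_q^2$ for $\|v\|_q\le1$. W.p.a.\ one we have $4C_0\|v^0\|_q\le1$, and then $\Phi$ maps the ball $\{\|v\|_q\le2\|v^0\|_q\}$ into itself. From now on $v=(b,u,w)$ is any fixed point in this ball. By \eqref{eq:v0},
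\begin{equation}\label{eq:v}
\|v\|_q=O_p(\delta),\qquad\|v-v^0\|_q=O_p(\delta^2),\qquad|b|=O_p(\delta^2).
\end{equation}
Since $v=\Phi(v)$, equation \eqref{eq:muv} shows that $(y-\mu^v)/\mu$ is the regression residual of $\eta-uw-\rho(v)$. Thus $\sum_\ell(y_\ell-\mu^v_\ell)x_\ell=0$, and $y$ and $\mu^v$ have the same row and column sums. These are the first-order conditions for \eqref{eq:obj}.

It remains to check that the factors in \eqref{eq:muv} are positive. Put $\pi=e^{\tilde x'b}(1+w)$. Since $|\pi_{ij}-1|\le C(|b|+|w_j|)$, averaging over $j$ gives
\begin{equation}\label{eq:pi}
\max_i\,(R|\pi-1|)_i\le C\|v\|_q.
\end{equation}
Equality of the row sums reads $(1+u_i)(R\pi)_i=(R\varepsilon)_i$. By \eqref{eq:pi}, all $(R\pi)_i$ are positive w.p.a.\ one. All $(R\varepsilon)_i$ are positive except with probability at most $N\Pr(\varepsilon_\ell=0)^{N-1}\to0$. So w.p.a.\ one every $1+u_i$ is positive and, by symmetry, so is every $1+w_j$.

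On this event $\log\mu^v-x'(\beta_0+b)$ is additive, so we have found a stationary point of the concave objective \eqref{eq:obj}. It is a global maximizer, and it is feasible w.p.a.\ one because $\beta_0$ is interior. The objective is strictly concave in $z$, so all maximizers have the same fitted means. They also have the same $\beta$, because $H_n\succ0$ means that $x'\beta$ is additive only for $\beta=0$. Hence $\hat\mu=\mu^v$ and $\hat\beta=\beta_0+b$.

\medskip\noindent\emph{Step 3: The coefficient.}
The first component of $v=\Phi(v)$ is $b=b^0-H_n^{-1}\E_n[\kappa\{uw+\rho(v)\}]$. By \eqref{eq:prod}, \eqref{eq:rho}, and \eqref{eq:v}, both $\rho(v)$ and
\[
uw-u^0w^0=(u-u^0)w+u^0(w-w^0)
\]
have $q$-norm $O_p(\delta^3)$. To prove \eqref{eq:lin} it is therefore enough to show that $\E_n[\kappa u^0w^0]=O_p(\delta^4)$.

Number the pairs $1,\dots,n$, and let $u^{(\ell)}$ and $w^{(\ell)}$ be the last two components of $T$ applied to the indicator of pair $\ell$. That indicator has $1$-norm $1/n$. By linearity, \eqref{eq:prod}, and \eqref{eq:T} with $r=1$,
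\[
\E_n[\kappa u^0w^0]=\sum_{\ell,m}\gamma_{\ell m}\eta_\ell\eta_m,\qquad
\gamma_{\ell m}=\E_n[\kappa u^{(\ell)}w^{(m)}],\qquad|\gamma_{\ell m}|\le Cn^{-2}.
\]
Since $q\le2$, the diagonal part has norm at most $Cn^{-2}(\sum_\ell|\eta_\ell|^q)^{2/q}=O_p(n^{2/q-2})=O_p(\delta^4)$. The off-diagonal part,
\[
\sum_m\eta_m\sum_{\ell<m}(\gamma_{\ell m}+\gamma_{m\ell})\eta_\ell,
\]
is a sum of martingale differences. In each coordinate, apply \eqref{eq:vbe} to the outer sum, factor out $\E|\eta_m|^q$ by independence, and apply \eqref{eq:vbe} to the inner sum. The $q$-th absolute moment is at most $Cn^{2-2q}=C\delta^{4q}$, as required.

\medskip\noindent\emph{Step 4: The sandwich.}
Each coordinate of $g=\hat x-\tilde x$ is additive. Dividing the normal equation $\sum_{j\ne i}\hat\mu_{ij}\hat x_{ij}=0$ by $1+u_i$ gives $R(\pi\hat x)=0$. As $R\tilde x=0$, we get $Rg=R\{(1-\pi)\hat x\}$, and \eqref{eq:pi} yields $\|Rg\|_\infty\le C\|v\|_q\|\hat x\|_\infty$. The same bound holds for $Kg$. By Lemma~\ref{lem:fit}(a),
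\[
\|g\|_\infty\le C\|v\|_q\bigl(1+\|g\|_\infty\bigr),\qquad\text{so}\qquad\|g\|_\infty=O_p(\delta).
\]
Also $\|\hat\mu-\mu\|_q=O_p(\delta)$ by \eqref{eq:muv}--\eqref{eq:v}. These two bounds give $\hat H_n-H_n=O_p(\delta)$. Since $\hat s-s=\mu\eta g-(\hat\mu-\mu)\hat x$ and $\|\eta\|_q=O_p(1)$, they also give $\|\hat s-s\|_q=O_p(\delta)$. Finally, $q\le2$ and $n^{1/q}=n\delta^2$, so
\[
\Bigl(\sum_\ell|\hat s_\ell-s_\ell|^2\Bigr)^{1/2}\le n^{1/q}\|\hat s-s\|_q=O_p(n\delta^3).\qedhere
\]
\end{proof}

\subsection{Technical Lemmas}\label{app:lemmas}

The first lemma is deterministic. The other two concern only the true scores.

\begin{lemma}[Additive fits]\label{lem:fit}
Let $c\le\mu_\ell\le C$ and $N\ge3$.
\begin{enumerate}
\item[(a)] If $g=u+w$ is additive, normalized by $w_1=0$, then
\[
\|g\|_\infty\le\|u\|_\infty+\|w\|_\infty\le C\max\bigl(\|Rg\|_\infty,\|Kg\|_\infty\bigr).
\]
\item[(b)] There are linear maps $U$ and $W$, into exporter and importer vectors respectively, such that $Pf=(Rf+Uf)+(Kf+Wf)$ and $\|Uf\|_\infty+\|Wf\|_\infty\le C\|f\|_1$.
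\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M$ denote the maximum on the right, and let $\osc$ denote the largest entry of a vector minus its smallest. Any two row means put weight at least $c/N$ on each of $N-2$ common importers. Hence $\osc(Rw)\le(1-\tau)\osc w$ for a constant $\tau>0$, and likewise $\osc(Ku)\le(1-\tau)\osc u$. From $u=Rg-Rw$ and $w=Kg-Ku$,
\[
\osc u+\osc w\le4M+(1-\tau)(\osc u+\osc w).
\]
So $\|w\|_\infty\le\osc w\le4M/\tau$ and $\|u\|_\infty\le M+\|w\|_\infty$.

(b) The array $g=Pf-Rf-Kf$ is additive, with $Rg=-RKf$ and $Kg=-KRf$. These double averages put weight at most $C/N^2$ on each $f_\ell$, so $M\le C\|f\|_1$. Take $(Uf,Wf)$ to be the normalized representation of $g$. By (a) it is unique, hence linear in $f$, and it obeys the stated bound.
\end{proof}

\begin{lemma}[Joint limit of the scores]\label{lem:joint}
Under Assumption~\ref{ass:dgp}, \eqref{eq:joint} holds with $S=S_\alpha(\Lambda)$ and with $\Xi$ positive semidefinite and $\alpha/2$-stable. For $\xi\in\R^p$ and complex symmetric $B$ with $\operatorname{Im}B\succeq0$, we have $\E e^{\ii\xi'S+\ii\tr(B\Xi)}=e^{\psi(\xi,B)}$, where
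\begin{equation}\label{eq:psi}
\psi(\xi,B)=\bar A\int_{\Sph}\int_0^\infty F(r\theta)\,\frac{\alpha\,dr}{r^{\alpha+1}}\,\Gamma(d\theta),\qquad
F(z)=e^{\ii\xi'z+\ii z'Bz}-1-\ii\xi'z.
\end{equation}
\end{lemma}

\begin{proof}
Note that $|F(z)|\le C\min(|z|,|z|^2)$, with $C$ locally uniform in $(\xi,B)$. Let $Q(t)=\inf\{r:\Pr(\eta_\ell>r)\le t\}$ for $0<t<1$, so that $Q$ maps the uniform law to the law of $\eta_\ell$. This function is monotone and at least $-1$, and $Q(t)\sim(c_0/t)^{1/\alpha}$ as $t\downarrow0$. Put $r_n(t)=Q(t/n)/a_n$ for $0<t<n$ and $r_n(t)=0$ for $t\ge n$. Then $r_n(t)\to t^{-1/\alpha}$ and $|r_n(t)|\le Ct^{-1/\alpha}$. Consequently
\[
n\,\E F(\eta_\ell\kappa/a_n)=\int_0^\infty F(r_n(t)\kappa)\,dt\ \longrightarrow\ \Psi(\kappa):=\int_0^\infty F(t^{-1/\alpha}\kappa)\,dt,
\]
uniformly over $|\kappa|\le C$. Indeed, $\sup_{|\kappa|\le C}|F(r_n(t)\kappa)-F(t^{-1/\alpha}\kappa)|$ tends to zero for each $t$ and is at most $C\min(t^{-1/\alpha},t^{-2/\alpha})$, which is integrable because $1<\alpha<2$.

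The function $\Psi$ is continuous, and $\Psi(\lambda\kappa)=\lambda^\alpha\Psi(\kappa)$ for $\lambda\ge0$. By independence, $\E s_\ell=0$, and Assumption~\ref{ass:dgp}(c),
\[
\E e^{\ii\xi'S_n+\ii\tr(B\Xi_n)}
=\prod_\ell\bigl\{1+\E F(s_\ell/a_n)\bigr\}
=\exp\Bigl\{\frac1n\sum_\ell\Psi(\kappa_\ell)+o(1)\Bigr\}
\to\exp\Bigl\{\bar A\int\Psi\,d\Gamma\Bigr\}.
\]
The substitution $r=t^{-1/\alpha}$ identifies the last exponent with $\psi(\xi,B)$, which is continuous by dominated convergence. Taking $B$ real, L\'evy's continuity theorem gives \eqref{eq:joint}. Since $\Xi_n\succeq0$, also $\Xi\succeq0$. The formula holds for complex $B$ as well, because the test function is bounded and continuous when its matrix argument is positive semidefinite.

For $B=0$, the classical integral \citep[Lemma~14.11]{Sato1999}
\[
\int_0^\infty(e^{\ii rt}-1-\ii rt)\,\frac{\alpha\,dr}{r^{\alpha+1}}=-C_\alpha|t|^\alpha\Bigl(1-\ii\sgn(t)\tan\frac{\pi\alpha}2\Bigr)
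\]
turns \eqref{eq:psi} into \eqref{eq:stable}. For $\xi=0$, rescaling $r$ gives $\psi(0,\lambda B)=\lambda^{\alpha/2}\psi(0,B)$ for $\lambda>0$, which says that $\Xi$ is strictly $\alpha/2$-stable.
\end{proof}

\begin{lemma}[The self-normalized limit]\label{lem:ratio}
Let $(S,\Xi)$ be as in Lemma~\ref{lem:joint}. For $h\ne0$ in $\R^p$, put $X=h'S$ and $V=h'\Xi h$. Then $V>0$ almost surely, and $J=X/\sqrt V$ has a continuous distribution function and is not $\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Taking $\xi=t_1h$ and $B=t_2hh'$ in \eqref{eq:psi} gives $\E e^{\ii t_1X+\ii t_2V}=e^{\chi(t_1,t_2)}$ for real $t_1$ and $\operatorname{Im}t_2\ge0$, where
\[
\chi(t_1,t_2)=\int_{\R\setminus\{0\}}\bigl(e^{\ii t_1z+\ii t_2z^2}-1-\ii t_1z\bigr)\,\nu(dz).
\]
Here $\nu$ has density $\alpha A_\pm|z|^{-\alpha-1}$ on $\{\pm z>0\}$, with $A_\pm=\bar A\int\max(\pm h'\theta,0)^\alpha\,\Gamma(d\theta)$. Assumption~\ref{ass:dgp}(c) gives $A_++A_->0$.

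\medskip\noindent\emph{Continuity.}
For real arguments, let
\[
D(t_1,t_2)=-\operatorname{Re}\chi(t_1,t_2)=\int\bigl\{1-\cos(t_1z+t_2z^2)\bigr\}\,\nu(dz).
\]
This function is continuous and positive away from the origin, and $D(\lambda t_1,\lambda^2t_2)=\lambda^\alpha D(t_1,t_2)$ for $\lambda>0$. Minimizing over the compact set $\{|t_1|+|t_2|^{1/2}=1\}$ gives $D\ge c(|t_1|+|t_2|^{1/2})^\alpha$. The characteristic function of $(X,V)$ is therefore integrable, and $(X,V)$ has a density on $\R^2$. Hence the events $\{V=0\}$ and $\{X=t\sqrt V\}$, for each fixed $t$, have probability zero.

\medskip\noindent\emph{Non-normality.}
We show that $\E J^2=1$ forces $\E J^4<3$. For $\lambda>0$ put $L(\lambda)=\E e^{-\lambda V}$, and tilt the law of $(X,V)$ by the density $e^{-\lambda V}/L(\lambda)$. The tilted law has log-characteristic function
\[
\chi(t_1,t_2+\ii\lambda)-\chi(0,\ii\lambda)
=\ii t_1m_1+\int\bigl(e^{\ii t_1z+\ii t_2z^2}-1-\ii t_1z\bigr)e^{-\lambda z^2}\nu(dz),
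\]
where $m_1=m_1(\lambda)=\int z(e^{-\lambda z^2}-1)\,\nu(dz)$. This is smooth in $(t_1,t_2)$, so all tilted moments exist. Put $m_r=m_r(\lambda)=\int z^re^{-\lambda z^2}\nu(dz)$ for $r\ge2$. Under the tilted law the first four cumulants of $X$ are $m_1,\dots,m_4$, and the first two cumulants of $V$ are $m_2$ and $m_4$.

Apply Tonelli's theorem and $V^{-1}=\int_0^\infty e^{-\lambda V}d\lambda$ to $X^2/V$ and to $V/V$:
\[
\E J^2=\int_0^\infty(m_2+m_1^2)L\,d\lambda,\qquad1=\int_0^\infty m_2L\,d\lambda.
\]
If $\E J^2=1$, then $m_1=0$ for almost every $\lambda$. In that case, applying $V^{-2}=\int_0^\infty\lambda e^{-\lambda V}d\lambda$ to $X^4/V^2$ and to $V^2/V^2$ gives
\[
\E J^4=\int_0^\infty\lambda(3m_2^2+m_4)L\,d\lambda,\qquad1=\int_0^\infty\lambda(m_2^2+m_4)L\,d\lambda.
\]
Since $m_4>0$, we conclude that $\E J^4=3-2\int_0^\infty\lambda m_4L\,d\lambda<3$.
\end{proof}

\end{document}
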